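# Exact level counting and eigenvector statistics at zero energy for arbitrarily many localized states with broken time-reversal symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** In size $3\times3$, the Gaussian ensemble $\exp(-\operatorname{tr}\Sigma^{-2}H^2)$ has served as a model of one localized state among chaotic ones. Here it is studied at zero energy, for complex Hermitian matrices of any size $N$ and any positive diagonal $\Sigma$. The number of positive levels has an elementary Pfaffian generating function, and its variance is an explicit double integral. The variance always exceeds $(\ln N)/2\pi^2$, and for even $N$ it is smallest precisely for the Gaussian unitary ensemble. The count is asymptotically Gaussian, uniformly in $\Sigma$. When the entries of $\Sigma$ form a geometric sequence, the ensemble is congruent to a random band matrix with variances $\operatorname{sech}[h(j-l)]$. For this matrix the variance of the count is found up to an error bounded uniformly in size and bandwidth. The joint law of the intensities of its zero-energy eigenvector, and their decay rates, are obtained exactly. Real symmetric matrices and nonzero energies are not treated.

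## I. INTRODUCTION

The spectrum of a chaotic quantum system is rigid. Among $N$ independent symmetric levels, the number $n_+$ of positive ones has variance $N/4$. In the Gaussian unitary ensemble (GUE) the variance is only about $(\ln N)/2\pi^2$ [1]. For the GUE, the variance of $n_+$ at finite $N$ and its large deviations are also known [2,3].

Localized states weaken the correlations between levels. Tekur, Kumar and Santhanam [4] described this by the ensemble $\exp(-\frac\beta2\operatorname{tr}\Sigma^{-2}H^2)$, in which a small entry of the diagonal matrix $\Sigma$ detaches one state from the rest. They obtained the spacing ratio distribution for one localized and two generic states.

Away from the invariant ensembles, Gaussian fluctuations of the counting function are known for Wigner matrices and for matrices whose variances are all comparable [5]. These results do not cover entries of $\Sigma$ on widely different scales.

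Random band matrices are the standard model in which localization arises spontaneously. Their localization length was predicted to be quadratic in the bandwidth [6]. This has been proved [7], and local statistics in the localized and critical regimes have been obtained [8]. Their Altshuler–Shklovskii level fluctuations have been derived for smooth statistics [9]. Exact Lyapunov exponents are known for chiral band matrices and white-noise wires [10], both of which possess a transfer matrix.

How much rigidity is left in the ensemble of Ref. [4] when every state is localized to its own degree? For $\beta=2$ and the statistic $n_+$, this question has an exact answer for all $\Sigma$. The answer also applies to a band matrix with hopping of unbounded range, which the ensemble contains in disguise.

## II. RANDOM MATRIX MODEL

Let $H$ be an $N\times N$ complex Hermitian matrix with density
$$
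\mathcal P(H)\propto \exp(-\operatorname{tr}\Sigma^{-2}H^2),\qquad \Sigma=\operatorname{diag}(e^{-x_1},\dots,e^{-x_N}),\tag{1}
$$
where the $x_j$ are arbitrary real numbers. The model of Ref. [4] with coupling $k$ has $N=3$, $x_1=x_2=0$ and $\tanh x_3=1-k^2$.

Equation (1) is also the Gaussian part of the Kontsevich model [11]. Borot and Wulkenhaar [12] showed that its multiplicative spectral averages are Pfaffians. Their observation is the starting point of the calculations below.

The entries of $H$ are independent up to symmetry, with $\langle|H_{jl}|^2\rangle=1/(a_j+a_l)$, where $a_j=e^{2x_j}$. Hence
$$
M=\sqrt2\,\Sigma^{-1/2}H\,\Sigma^{-1/2}\quad\text{satisfies}\quad \langle|M_{jl}|^2\rangle=\operatorname{sech}(x_j-x_l).\tag{2}
$$
Thus $M$ describes sites at positions $x_j$ on a line, with hopping that decays with distance. The matrices $H$ and $M$ have different spectra. However, they have the same $n_+$ by Sylvester's law of inertia, and their null vectors differ by a diagonal factor.

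The choice $x_j=jh$, $h>0$, will be called the *uniform chain*. Then $M$ is a band matrix with bandwidth of order $1/h$.

Formulas for the chain involve Jacobi elliptic functions with nome $e^{-h}$. The modulus is $\kappa$, the complementary modulus is $\kappa'$, and the complete integrals are $K,K',E,E'$, so that $K'/K=h/\pi$. The periodization of a function $g$ is written
$$
g^\#(p)=\sum_{m\in\mathbb Z}g(p+2\pi m/h).
$$

## III. Distribution of the number of positive levels

Let $V=\operatorname{Var}n_+$ and $\chi(\theta)=\langle e^{i\theta(2n_+-N)}\rangle$. The results of this section are proved in Appendices A and B.

### A. General $\Sigma$ case

Put $x_{jl}=x_l-x_j$ and
$$
\Theta(u)=\prod_{j=1}^N\tanh(u-x_j),\qquad \mathcal L=\int_{\mathbb R}\big[1-\Theta(u)^2\big]\,du .
$$

**Result 1.** *Consider the ensemble (1).*

*(a) For even $N$ and distinct $x_j$,*
$$
\chi(\theta)=\frac{\operatorname{Pf}\big[\cos^2\theta\,\tanh x_{jl}+\frac2\pi\sin^2\theta\;x_{jl}\operatorname{sech}x_{jl}\big]}{\operatorname{Pf}[\tanh x_{jl}]}.\tag{3}
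$$
*Coinciding $x_j$ are covered by continuity. Odd $N$ is covered by adding a site $x_{N+1}\to\infty$, which multiplies $\chi$ by $\cos\theta$.*

*(b) For every $N$ and $\Sigma$,*
$$
V=\frac1{2\pi^3}\iint_{\mathbb R^2}\frac{(u-v)\sinh(u-v)}{\cosh^2(u-v)}\,\big[1-\Theta(u)\Theta(v)\big]\,du\,dv .\tag{4}
$$

*(c) For every $N$ and $\Sigma$,*
$$
\frac{\ln(2N+1)}{2\pi^2}\le\frac{\mathcal L}{2\pi^2}\le V\le\Big(\frac1{2\pi^2}+\frac3{16}\Big)\mathcal L .\tag{5}
$$
*For even $N$, $V$ is minimal if and only if $\Sigma$ is a multiple of the identity.*

*(d) The Kolmogorov distance between $(n_+-N/2)/\sqrt V$ and a standard Gaussian is at most $C/\sqrt V$, where $C$ is an absolute constant.*

The length $\mathcal L$ measures the part of the line on which $\sum_je^{-2|u-x_j|}\gtrsim1$. A tight cluster of $n$ sites covers a length of about $\ln n$, and an isolated site covers a length of order one. The loss of rigidity is therefore governed by the range of scales that $\Sigma$ covers. By (c) and (d), $n_+$ is asymptotically Gaussian along every sequence of ensembles (1) with $N\to\infty$.

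### B. Uniform chain case

**Result 2.** *Let $x_j=jh$.*

*(a) For all $N\ge1$ and $h>0$,*
$$
V=N\,v(h)+\frac1{2\pi^2}\ln\frac{1-e^{-2Nh}}{1-e^{-2h}}+O(1),\qquad v(h)=\frac14\Big(1+\frac1K-\frac{2E'}{\pi}\Big),\tag{6}
$$
*where the error is bounded by an absolute constant.*

*(b) Let $\mathcal T(z)=1-\frac{2K'}{\pi}\kappa^2\operatorname{sn}^2z$. For fixed $h$ and real $s$,*
$$
\lim_{N\to\infty}\frac1N\ln\big\langle e^{s(2n_+-N)}\big\rangle=\frac1{2K}\int_0^K\ln\big[1+\mathcal T(z)\sinh^2s\big]\,dz,\tag{7}
$$
$$
\lim_{N\to\infty}\frac1N\ln\operatorname{Prob}(M>0)=\frac1{2K}\int_0^K\ln\frac{\mathcal T(z)}4\,dz.\tag{8}
$$

As $h\to\infty$, $v(h)$ tends to $1/4$, the value for independent levels. For $h\le1$, the nome expansions give $v(h)=h/2\pi^2+O(e^{-\pi^2/h})$. Consequently
$$
V=\frac{Nh+\ln\min(N,1/h)}{2\pi^2}+O(1)\qquad (h\le1,\ N\le e^{\pi^2/h}).\tag{9}
$$
This describes the passage from logarithmic rigidity to a variance proportional to the volume, for a sharp counting function.

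## IV. Distribution of eigenvector intensities

Let $I_j=|\phi_j|^2$ be the intensities of a normalized eigenvector $\phi$ of $M$. Their law at zero energy is defined, for continuous $f$, by
$$
\langle f\rangle_0=\lim_{\epsilon\to0}\frac{\big\langle\sum_{|\lambda|<\epsilon}f(I_1,\dots,I_N)\big\rangle}{\big\langle\sum_{|\lambda|<\epsilon}1\big\rangle},
$$
where the sums run over the eigenpairs of $M$. The results of this section are proved in Appendix C.

### A. General $\Sigma$ case

Let $J(u)=3\tanh u-2\tanh^3u$. For $y_1<\dots<y_n$ put $\rho(y)=\operatorname{Pf}[J(y_l-y_j)]$, with a point $y_{n+1}=+\infty$ added if $n$ is odd.

**Result 3.** *Let $N\ge2$ and $x_1<\dots<x_N$. At zero energy the intensities are distributed as*
$$
I_j=\frac{w_j}{w_1+\dots+w_N},\qquad w_j=\frac{\prod_{l=1}^{N-1}\sinh|y_l-x_j|}{\prod_{l\ne j}\sinh|x_l-x_j|},\tag{10}
$$
*where the points $y_l\in(x_l,x_{l+1})$ have joint density proportional to $(w_1+\dots+w_N)\,\rho(y)$.*

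### B. Uniform chain case

Define
$$
g_s(p)=\frac{1+p^2}{(s^2+p^2)\sinh(\pi p/2)},\qquad F(s)=\frac{h|s|}2+\frac h{2\pi}\int_0^{\pi/h}\ln g_s^\#(p)\,dp .
$$

**Result 4.** *Let $x_j=jh$ and $-1<q<2$. For all $N$ and all sites $i,j$,*
$$
\langle I_i^{1-q}I_j^{\,q}\rangle_0\asymp\frac1N\,e^{-[F(1)-F(1-2q)]\,|i-j|},\tag{11}
$$
*where $\asymp$ denotes upper and lower bounds with positive constants depending only on $h$ and $q$. Define $\ell$ by*
$$
\frac1\ell=\frac h2\Big(1-\frac{\pi}{2K'}\Big)+\frac{\pi^2}{2\kappa'K'^2}\sum_{m=1,3,5,\dots}\frac{m\,h^2}{(h^2+\pi^2m^2)\sinh(\pi^2m/2h)} .\tag{12}
$$
*Draw a zero-energy eigenvector, and then a site $i$ with probability $I_i$. For each $\delta>0$, with probability at least $1-Ce^{-cd}$,*
$$
\Big|\ln\frac{|\phi_j|}{|\phi_i|}+\frac{|i-j|}{\ell}\Big|\le\delta\,|i-j|\quad\text{for all } j \text{ with } |i-j|\ge d.\tag{13}
$$
*Here $C,c>0$ depend only on $h$ and $\delta$.*

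Thus $\ell$ is the localization length at zero energy. As $h\to0$, the nome expansions give
$$
\ell=1+\frac{\pi^2}{h^2}+O\big(h^{-3}e^{-\pi^2/h}\big).
$$
The range of Eq. (9) includes both $N\ll\ell$ and $N\gg\ell$. The onset of localization therefore contributes at most a bounded term to the variance of $n_+$.

## V. Comparison with known limits

### A. The $3\times3$ model

For the $\beta=2$ ensemble of Ref. [4], with $\tanh x=1-k^2$, Eq. (3) gives
$$
\operatorname{Prob}(n_+=3)=\frac18-\frac{1-\operatorname{sech}x+x\operatorname{sech}x\tanh x}{4\pi\tanh^2x}.
$$
As $k\to1$ this tends to the GUE value $(\pi-3)/8\pi$. As $k\to0$ it tends to $\frac12(\frac14-\frac1{2\pi})$, the value for a $2\times2$ GUE block and one independent level.

### B. The GUE

Take all $x_j=0$. At fixed $d=u-v$ and large $N$, the integral of $1-\Theta(u)\Theta(v)$ over $u$ is $\ln(4N\cosh d)+\gamma+o(1)$, where $\gamma$ is Euler's constant. Equation (4) then yields
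$$
V=\frac{\ln N+\gamma+1+3\ln2}{2\pi^2}+o(1).
$$
This agrees with Ref. [3], including the constant.

## VI. CONCLUSION

With broken time-reversal symmetry, the ensemble proposed in Ref. [4] for one localized state can be solved at zero energy for any number of them. The fluctuations of the number of positive levels are controlled by the single function $\Theta$. They are always asymptotically Gaussian, and for even $N$ no choice of $\Sigma$ gives a smaller variance than the GUE.

A diagonal congruence turns the same ensemble into a disordered chain. Its counting statistics and eigenvector decay rates at zero energy are explicit at every bandwidth.

The congruence preserves only the energy zero, and the Pfaffian structure rests on a unitary group integral. Other energies and the case $\beta=1$ are not reached by this method.

## Appendix A: Two Pfaffian identities

### 1. Reduction to two levels

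Let $\Delta$ be the Vandermonde determinant and $\Pi(x)=\prod_{j<l}\tanh x_{jl}$. The normalization $Z(a)=\int e^{-\operatorname{tr}\Sigma^{-2}H^2}dH$ is proportional to $\prod_j a_j^{-1/2}\prod_{j<l}(a_j+a_l)^{-1}$. Therefore
$$
\Delta(a)Z(a)\propto e^{-\sum_j x_j}\,\Pi(x).\tag{A1}
$$

Let $N$ be even, let the $x_j$ be distinct, and let $f$ be measurable and polynomially bounded. The formula of Ref. [12] can be written as
$$
\Pi(x)\Big\langle\prod_{n}f(\lambda_n)\Big\rangle=\operatorname{Pf}\big[\tanh x_{jl}\;\langle f(\lambda_1)f(\lambda_2)\rangle_{jl}\big].\tag{A2}
$$
Here the $\lambda_n$ are eigenvalues of $H$, and $\langle\cdot\rangle_{jl}$ refers to the $2\times2$ ensemble with parameters $x_j,x_l$.

The derivation is recalled for completeness. The Harish-Chandra–Itzykson–Zuber formula and Schur's Pfaffian identity show that $\Delta(a)Z(a)$ times the eigenvalue density is a constant multiple of
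$$
\operatorname{Pf}\Big[\frac{\lambda_l-\lambda_j}{\lambda_l+\lambda_j}\Big]\det\big[e^{-a_j\lambda_l^2}\big].
$$
Expand the Pfaffian over pairings, and expand the determinant in $2\times2$ minors along the same pairs of columns. Each minor cancels the corresponding pole, so every term is integrable. Integration gives the Pfaffian of the $N=2$ integrals, as in de Bruijn's formula [13]. By (A1), this is (A2) up to a constant. The choice $f=1$ and Schur's identity $\Pi=\operatorname{Pf}[\tanh x_{jl}]$ fix the constant.

### 2. Toeplitz Pfaffians

Call $\sigma$ *admissible* if it is continuous on $(0,\pi)$ and $\sigma(\vartheta)\tan(\vartheta/2)$ lies between two positive constants. Put
$$
c_r=\int_0^\pi\sigma(\vartheta)\sin r\vartheta\,d\vartheta,\qquad P_{2m}(\sigma)=\operatorname{Pf}[c_{l-j}]_{j,l=1}^{2m}.
$$
For admissible $\sigma_1,\sigma_2$,
$$
\lim_{m\to\infty}\frac1{2m}\ln\frac{P_{2m}(\sigma_1)}{P_{2m}(\sigma_2)}=\frac1{2\pi}\int_0^\pi\ln\frac{\sigma_1}{\sigma_2}\,d\vartheta.\tag{A3}
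$$

To see this, follow Gordon [14] and pass to vectors that are even or odd about the midpoint. Up to a sign, $P_{2m}$ becomes
$$
\det\Big[2\int_0^\pi\sigma\,\cos\big((j-\tfrac12)\vartheta\big)\sin\big((l-\tfrac12)\vartheta\big)\,d\vartheta\Big]_{j,l=1}^m .
$$
The two trigonometric factors are $\cos(\vartheta/2)$ and $\sin(\vartheta/2)$ times polynomials in $\cos\vartheta$ of degrees $j-1$ and $l-1$. So, up to a factor independent of $\sigma$, $P_{2m}$ is the Hankel determinant of the weight $\sigma(\arccos t)$ on $[-1,1]$.

This determinant is the product of the squared norms of the first $m$ monic orthogonal polynomials. The weight is integrable and $\ln\sigma$ is integrable. By Szegő's theorem [15], the $n$th squared norm is then asymptotic to $\pi4^{-n}\exp(\frac1\pi\int_0^\pi\ln\sigma)$. This proves (A3).

The symbols needed below arise by folding. If $c_r=\int_0^\infty g(p)\sin(prh)\,dp$ with $g$ odd and exponentially decaying, then $\sigma(\vartheta)=h^{-1}g^\#(\vartheta/h)$. Moreover,
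$$
g^\#(p)=\sum_{m\ge0}\int_{2\pi m/h+p}^{2\pi(m+1)/h-p}(-g'),\qquad 0<p<\pi/h.\tag{A4}
$$
If $g'<0$ on $(0,\infty)$, then $g^\#$ is positive on this interval and has a simple zero at $\pi/h$.

## Appendix B: The number of positive levels

### 1. Generating function

For $N=2$ and $u=x_{12}$, one has $\det M=\eta_1\eta_2-\mathcal E\operatorname{sech}u$. Here $\eta_1,\eta_2$ are standard Gaussians, $\mathcal E$ is a standard exponential variable, and all three are independent. Setting $r=\eta_2/\eta_1$ gives
$$
\operatorname{Prob}(\det M>0)=\frac12-\frac1\pi\int_0^\infty\frac{dr}{1+2r\cosh u+r^2}=\frac12-\frac{u}{\pi\sinh u}.
$$
Thus $\chi=\cos^2\theta+\sin^2\theta\cdot2u/(\pi\sinh u)$ for $N=2$. Equation (A2) with $f=e^{i\theta\operatorname{sgn}\lambda}$ gives (3). By (2), a site sent to infinity decouples and contributes an independent sign. This proves Result 1(a).

Assume for now that the $x_j$ are distinct, and put
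$$
A(u)=1+\tanh u,\qquad \mu(u)=\tfrac2\pi u\operatorname{sech}u,\qquad B=A-\mu .
$$
Let $\mathbf A=[A(x_j-x_l)]$, $\mathbf B=[B(x_j-x_l)]$ and $G=\mathbf A^{-1}\mathbf B$. The matrix $\mathbf A=[2a_j/(a_j+a_l)]$ is invertible by Cauchy's determinant formula.

Let $X$ be antisymmetric and let $\mathbf 1$ be the vector of ones. For even $N$, $\det(X+c\mathbf 1\mathbf 1^T)=(\operatorname{Pf}X)^2$. For odd $N$, this determinant is $c$ times the squared Pfaffian of $X$ bordered by $\mathbf 1$. In both cases Result 1(a) becomes
$$
\chi(\theta)^2=\det(1-G\sin^2\theta),\qquad\text{so that}\qquad 4V=\operatorname{tr}G.\tag{B1}
$$

### 2. Traces of $G$

For $0<\operatorname{Re}s<1$, the transforms $\int e^{-su}(\cdot)\,du$ of $A$, $\mu$ and $B$ are respectively
$$
\frac{\pi}{\sin\frac{\pi s}2},\qquad-\frac{\pi\sin\frac{\pi s}2}{\cos^2\frac{\pi s}2},\qquad\frac{\pi}{\sin\frac{\pi s}2\cos^2\frac{\pi s}2}.
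$$
Therefore
$$
B=-\pi^{-2}A*\mu*A .\tag{B2}
$$
Next, border $\mathbf A$ with one further row and column, and apply Cauchy's formula to the Schur complement. This gives
$$
R(v,u):=\sum_{j,l}A(v-x_j)\,(\mathbf A^{-1})_{jl}\,A(x_l-u)=A(v-u)\big[1-\Theta(u)\Theta(v)\big].\tag{B3}
$$
Combining (B2) and (B3), with $u_{r+1}=u_1$,
$$
\operatorname{tr}G^r=(-\pi^{-2})^r\int\prod_{n=1}^r\mu(u_n-v_n)\,R(v_n,u_{n+1})\,du_n\,dv_n .\tag{B4}
$$
One may replace $A(u)$ and $\mu(u)$ throughout by $e^{-u/2}A(u)$ and $e^{-u/2}\mu(u)$, because the extra factors cancel around the cycle. Both functions are then bounded by $Ce^{-|u|/3}$. All the integrals therefore converge absolutely.

For $r=1$, the term $1$ in $A=1+\tanh$ drops out by antisymmetry, leaving Eq. (4). Since
$$
0\le1-\Theta(u)\Theta(v)\le\sum_j\big[1-\tanh(u-x_j)\tanh(v-x_j)\big],
$$
dominated convergence extends (4) to coinciding $x_j$. The same inequality gives $\mathcal L\le2N$. This proves Result 1(b).

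### 3. Bounds and the Gaussian law

Define
$$
S(d)=\int[1-\Theta(u)\Theta(u+d)]\,du=\mathcal L+\tfrac12\|\Theta-\Theta(\cdot+d)\|_2^2 .
$$
For real $u$, the map $\zeta\mapsto\Theta(u+\operatorname{artanh}\zeta)$ sends the unit disc into itself. The Schwarz–Pick lemma gives $|\Theta'|\le1-\Theta^2$, so $\|\Theta'\|_2^2\le\mathcal L$. Hence
$$
\mathcal L\le S(d)\le(1+d^2/2)\,\mathcal L.\tag{B5}
$$
The weight $d\sinh d/\cosh^2d$ has integral $\pi$ and second moment $3\pi^3/4$. This yields the last two inequalities of (5).

By the inequality of arithmetic and geometric means, $\Theta(u)^2\le N^{-1}\sum_j\tanh^{2N}(u-x_j)$. Therefore
$$
\mathcal L\ge\int(1-\tanh^{2N}u)\,du=\sum_{n=1}^N\frac2{2n-1}\ge\ln(2N+1).
$$
For even $N$ the same inequality gives
$$
\Theta(u)\Theta(v)\le\frac1N\sum_j\tanh^N(u-x_j)\tanh^N(v-x_j).
$$
By translation invariance, each term on the right produces the GUE variance in (4). Equality for almost all $(u,v)$ forces all $x_j$ to coincide. This proves Result 1(c).

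In (B4), with the factors $e^{-u/2}$ inserted, keep one factor $R$ and bound one adjacent factor $\mu$ by its supremum. Integrate out the other $2r-2$ variables using $0\le R\le2A$. By (B5),
$$
|\operatorname{tr}G^r|\le C^r\mathcal L,
$$
with an absolute constant $C$. Now expand the logarithm of (B1) and use (5). There is an absolute $\theta_0>0$ such that
$$
|\ln\chi(\theta)+2V\theta^2|\le CV|\theta|^4\qquad\text{for complex }|\theta|\le\theta_0 .\tag{B6}
$$
This extends to coinciding $x_j$ by continuity.

The characteristic function of $(n_+-N/2)/\sqrt V$ is thus $\exp[-\omega^2/2+O(\omega^4/V)]$ for $|\omega|\le c\sqrt V$. Esseen's smoothing inequality [16], together with $V\ge(\ln3)/2\pi^2$, proves Result 1(d).

### 4. The uniform chain

The classical sine transforms are
$$
\tanh u=\int_0^\infty\frac{\sin pu}{\sinh\frac{\pi p}2}\,dp,\qquad \mu(u)=\int_0^\infty\frac{\sinh\frac{\pi p}2}{\cosh^2\frac{\pi p}2}\,\sin pu\,dp .\tag{B7}
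$$
The transform of $\tanh-\mu$ is $1/(\sinh\frac{\pi p}2\cosh^2\frac{\pi p}2)$, which is decreasing. By (A4), both $\tanh$ and $\tanh-\mu$ have admissible symbols.

The periodizations are
$$
\Big(\frac1{\sinh\frac{\pi p}2}\Big)^{\#}=\frac{2K'}\pi\operatorname{cs}(K'p),\qquad\Big(\frac1{\cosh\frac{\pi p}2}\Big)^{\#}=\frac{2K'}\pi\operatorname{dn}(K'p).\tag{B8}
$$
In the first identity, both sides have the same poles and residues, have period $2\pi/h$, and change sign under $p\to p+2i$. They agree by Liouville's theorem. The second identity is the first shifted by $i$.

Differentiating the second identity shows that the ratio of the symbols of $\tanh-\mu$ and $\tanh$ is $\mathcal T(K'p)$. At $\theta=-is$, the kernel in (3) is $\tanh+\sinh^2s\,(\tanh-\mu)$. Hence (A3) gives (7) along even $N$. The coefficient of $e^{sN}$ is
$$
\operatorname{Prob}(M>0)=2^{-N}\,\frac{\operatorname{Pf}[(\tanh-\mu)(x_{jl})]}{\operatorname{Pf}[\tanh x_{jl}]},
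$$
so (A3) also gives (8). Odd $N$ follows because adding a site changes $n_+$ by at most one and cannot increase $\operatorname{Prob}(M>0)$.

By (B6), the functions $N^{-1}\ln\chi$ are uniformly bounded on a complex disc. Vitali's theorem therefore allows (7) to be differentiated twice at $s=0$:
$$
\lim_{N\to\infty}\frac VN=\frac1{4K}\int_0^K\mathcal T=\frac14\Big[1-\frac{2K'(K-E)}{\pi K}\Big]=v(h)\le\frac14.\tag{B9}
$$
The last equality is Legendre's relation.

It remains to prove the uniform estimate (6). Let $\Theta_\infty(u)=\pm\prod_{j\in\mathbb Z}\tanh|u-jh|$, with the sign alternating at the sites and agreeing with that of $\Theta$ on $[x_1,x_N]$. Let $r$ be the distance from $u$ to the nearer end of this interval.

*Inside the interval,* the inequality $\tanh y\ge1-2e^{-2y}$ gives
$$
|\Theta-\Theta_\infty|\le2h^{-1}e^{-2r}|\Theta|.
$$
For $r\ge1$, one also has $|\Theta|\le(\tanh1)^{\lfloor1/h\rfloor}\le Ch$. Hence $\int_{x_1}^{x_N}|\Theta-\Theta_\infty|\le C$.

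*Outside the interval,* with $Q=\sum_{j=0}^{N-1}e^{-2jh}$,
$$
1-2Qe^{-2r}\le|\Theta|\le\exp(-2Qe^{-2r}).
$$

So $\Theta$ is within an absolute constant, in $L^1$, of a function made of five pieces. This function equals $\Theta_\infty$ on $[x_1,x_N]$, vanishes on the two adjacent intervals of length $\frac12\ln Q$, and equals $\pm1$ beyond them. The four junctions contribute $O(|d|)$ to $S(d)$. Therefore
$$
S(d)=(N-1)\int_0^h[1-\Theta_\infty(u)\Theta_\infty(u+d)]\,du+\ln Q+O(1+|d|).
$$
Insert this in (4). By (B9), the coefficient of $N-1$ is $v(h)\le1/4$. This proves Result 2.

## Appendix C: The zero-energy eigenvector

### 1. Joint law of the intensities

Let $D(y)=\langle\det M^2\rangle$ for sites at positions $y$. For two sites, $D=1+2\operatorname{sech}^2(y_2-y_1)$. Equation (A2) with $f=\lambda^2$ then gives
$$
\rho(y)=\Pi(y)D(y).\tag{C1}
$$
The case of an odd number of points follows by sending one point to infinity.

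Write $H=\lambda\psi\psi^\dagger\oplus H'$, with $\psi$ a unit vector and $H'$ acting on $\psi^\perp$. The Jacobian is proportional to $\det(H'-\lambda)^2$. So the zero-energy eigenvector of $H$ has density, relative to the uniform measure, proportional to
$$
\int e^{-\operatorname{tr}\Gamma H'^2}\det H'^2\,dH'\propto Z(b)\,D(y)\prod_lb_l^{-1}.
$$
Here $\Gamma$ is the compression of $\Sigma^{-2}$ to $\psi^\perp$, and $b_l=e^{2y_l}$ are its eigenvalues.

The $b_l$ interlace the $a_j$, and
$$
|\psi_j|^2=\frac{\prod_l(b_l-a_j)}{\prod_{l\ne j}(a_l-a_j)}=e^{x_j}\,e^{\sum y_l-\sum x_l}\,w_j .\tag{C2}
$$
These are the Dixon–Anderson coordinates [17], in which the uniform measure has density proportional to $\Delta(b)$. By (A1) and (C1), the points $y$ have density proportional to $e^{-\sum y_l}\rho(y)$.

Now pass to $M=UHU$, where $U=2^{1/4}\Sigma^{-1/2}$. For either matrix, the zero-energy average is an integral over the hypersurface of corank one, with weight $\delta(\lambda)$ for the small eigenvalue $\lambda$. On this hypersurface $\phi=U^{-1}\psi/\|U^{-1}\psi\|$, and first-order perturbation theory gives $d\lambda_M=d\lambda_H/\|U^{-1}\psi\|^2$.

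The weight for $M$ therefore carries the additional factor $\|U^{-1}\psi\|^2$. By (C2), this factor is proportional to $e^{\sum y_l}\sum_jw_j$, and $I_j\propto w_j$. This proves Result 3.

### 2. Cutting the chain

From now on $x_j=jh$, and constants may depend on $h$. The intervals $(x_l,x_{l+1})$ will be called cells. The first step is the expansion
$$
D(y)=\sum_\tau2^{e(\tau)}\prod_j\operatorname{sech}(y_j-y_{\tau(j)}),\tag{C3}
$$
where $\tau$ runs over permutations and $e(\tau)$ counts their cycles of even length.

To prove it, expand the two determinants, and draw their permutations as red and blue arrows. Wick's rule pairs each arrow with a reversed one, producing a 2-regular multigraph. A loop contributes $1$, and a double edge contributes $2\operatorname{sech}^2$.

On a cycle of length at least three, each vertex has one incoming and one outgoing arrow of each colour. This forces the colours of the clockwise arrows to have period two. There are two such colourings for odd length and four for even length, and all have positive sign. Sharing them between the two orientations of the cycle gives (C3).

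Next, let there be at most one point in each cell, and split the points at some site into a left and a right group. Then
$$
D_{\rm L}D_{\rm R}\le D\le C\,D_{\rm L}D_{\rm R}.\tag{C4}
$$
The lower bound is immediate from (C3).

For the upper bound, suppose $\tau$ has $r$ arrows crossing the cut in each direction. Let $\tau_{\rm L},\tau_{\rm R}$ be its first-return permutations on the two groups. In each of them, mark the $r$ arrows that replace an excursion. At most $r!^2$ permutations $\tau$ give the same marked pair, and $e(\tau)\le e(\tau_{\rm L})+e(\tau_{\rm R})+r$.

Let $d_j$ be the distance of $y_j$ from the cut. Since $e^{-|u|}\le\operatorname{sech}u\le2e^{-|u|}$, the product of the crossing weights is at most
$$
4^r\prod_{\text{marked }j\to l}\operatorname{sech}(y_j-y_l)\,e^{-2\min(d_j,d_l)}.
$$
Each point meets at most two arrows. So on either side, the $n$th largest of the factors $e^{-2\min(d_j,d_l)}$ is at most $e^{-(n-2)h}$. Summing over the choices of $r$ marked arrows gives at most $C^re^{-hr^2/2}$ on each side. Since $\sum_rr!^2\,8^rC^{2r}e^{-hr^2}$ converges, (C4) follows.

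Now single out at most four cells. The remaining cells form consecutive runs. Across any cut, the product of the $\tanh$ factors between nonadjacent cells is bounded below. By (C1) and (C4),
$$
\rho(y)\asymp\prod_{\text{runs}}\rho(y_{\rm run})\;{\prod_l}'(y_{l+1}-y_l),\tag{C5}
$$
where the primed product covers neighbouring pairs that involve a chosen cell.

The integral of the primed product over the chosen cells lies between two positive constants, uniformly in the other points. For the lower bound, restrict each chosen point to the middle third of its cell. The same holds after inserting powers, with exponents greater than $-1$, of the distances to the ends of these cells.

### 3. Decay rates

Put $\xi_l=y_l-(l+\frac12)h$, and let
$$
Y_n(s)=\int\rho(y)\,e^{s\sum\xi_l}\,dy
$$
over $n$ consecutive cells, with $Y_0=1$. This is even in $s$ by reflection. By (C5), $Y_{n+n'+1}\asymp Y_nY_{n'}$. Fekete's lemma then gives $Y_n(s)\asymp e^{nF_0(s)}$ for some $F_0(s)$.

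From (10),
$$
w_j=e^{-(N-1)h/2}\exp\Big[\sum_l\operatorname{sgn}(y_l-x_j)\,\xi_l\Big]\,\frac{\prod_l(1-e^{-2|y_l-x_j|})}{\prod_{l\ne j}(1-e^{-2|x_l-x_j|})}.
$$
The last fraction is comparable to the product of $|y_l-x_j|$ over the cells adjacent to $x_j$. Single out the cells adjacent to $x_i$ and $x_j$ in (C5). With $d=|i-j|$ and $-1<q<2$, this gives
$$
\int w_i^{1-q}w_j^q\,\rho\,dy\asymp\exp\big[-\tfrac{Nh}2+(N-d)F_0(1)+d\,F_0(1-2q)\big].
$$
Dividing by $\sum_i\int w_i\rho\,dy$ proves (11) with $F_0$ in place of $F$.

To identify $F_0$, note that $J=\tanh-\tanh''$. Integrating the Pfaffian term by term and using (B7) gives $Y_{2m}(s)=\operatorname{Pf}[c_{l-j}]$, where
$$
c_r=\int_0^\infty2(\cosh sh-\cos ph)\,g_s(p)\sin(prh)\,dp .
$$
The first factor is periodic in $p$. For the second,
$$
-\frac{g_s'}{g_s}=\frac\pi2\coth\frac{\pi p}2-\frac{2p}{1+p^2}+\frac{2p}{s^2+p^2}\ge\frac\pi2-1 .\tag{C6}
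$$
By (A4), the symbol $2h^{-1}(\cosh sh-\cos\vartheta)\,g_s^\#(\vartheta/h)$ is admissible. Also,
$$
\frac1{2\pi}\int_0^\pi\ln(2\cosh sh-2\cos\vartheta)\,d\vartheta=\frac{h|s|}2 .
$$
Equation (A3) now shows that $F_0-F$ is constant. This proves (11).

### 4. Localization length

For $\frac12\le s\le2$, Eq. (C6) gives $|\partial_sg_s'|\le C|g_s'|$. By (A4), $\partial_s\ln g_s^\#$ is bounded, so $F$ may be differentiated under the integral. Unfolding the periodization and using (B8),
$$
F'(1)=\frac h2-\frac h{2\pi}\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{\mathcal K(p)}{1+p^2}\,dp,\qquad\mathcal K(p)=\frac{\pi}{2K'}\,\frac{\operatorname{sc}(K'p)}{\sinh(\pi p/2)} .
$$

The function $\mathcal K$ has period $2i$, and $\mathcal K(i)=\pi/2K'$. Modulo this period, its only poles are at $p_m=\pi m/h$ with $m$ odd. They are simple, with residues
$$
r_m=-\frac{\pi}{2\kappa'K'^2\sinh(\pi^2m/2h)} .
$$
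Integrate $\mathcal K(p)/(p-i)$ around the strip $0<\operatorname{Im}p<2$. The poles on its boundary contribute half residues, so
$$
\mathrm{p.v.}\!\int_{\mathbb R}\frac{\mathcal K(p)}{1+p^2}\,dp=\pi\mathcal K(i)+\pi\sum_{m\ \rm odd}\frac{r_mp_m}{1+p_m^2}.
$$
Hence $F'(1)=1/\ell$, with $\ell$ given by (12).

Finally, $F(1)-F(1-2q)=2q/\ell+o(q)$ as $q\to0$. Apply Markov's inequality to (11), with small $q$ of each sign. The probability that $i$ is the chosen site and that the inequality in (13) fails at $j$ is then at most $CN^{-1}e^{-c|i-j|}$. Summing over pairs with $|i-j|\ge d$ completes the proof of Result 4.
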